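# Lower Bounds on the Collision Cross-Section of Constant-Speed Robots Steered by Dynamic Vortex Potential Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines how much can be gained by tuning the dynamic vortex potential field (PF) that Martis and Rao proposed for constant-speed robots. Performance is measured by the collision cross-section: the length of the set of initial miss distances from which the separation decreases to the contact distance $R$. Robots that ignore each other have cross-section $2R$. Suppose instead that they steer with the normal component of the repulsive force alone. For a robot facing a stationary obstacle, and for two cooperative robots with opposite headings, it is proved that the cross-section from far away is *strictly larger* than $2R$ whenever $R>0$. This holds for every angular exponent $\beta>1$ and every non-zero radial profile that decreases to zero, and the bound is sharp. For the original field, with gain $\lambda$ and speed $V$, the cross-section has order $R+\lambda/V$ at every crossing angle. Thus even point robots collide from an open set of initial states. Collisions are also exhibited in symmetric roundabouts and, at large gains, under a heading controller with goal attraction. In the first two engagements, deleting the angular factor makes the cross-section exponentially small in the gain.

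## 1 Introduction

Artificial potential fields give a robot an inexpensive rule for avoiding collisions [1]. In the vortex variant, the gradient of the repulsive PF is rotated through a right angle, so that the robot is led around an obstacle [2]. When all robots share the sense of rotation, the field acts as a traffic rule [3].

Another variant makes the PF depend on velocity. Park et al. [4] multiply a radial profile by the speed and by $\cos^\beta\psi$, where $\psi$ is the angle between the direction of approach and the line of sight. Ginesi et al. [5] extend this dynamic PF to obstacles with volume, using other radial profiles. Both works use the unrotated gradient.

Martis and Rao [6] combine the two variants, with $\beta=2$, for non-holonomic robots moving at constant speed. Their Theorems 3.1 and 3.2 assert that the resulting field prevents collisions with cooperative robots and with stationary obstacles. The assertion is extended to several robots, and robots of non-zero radius are accommodated by raising the gain. This raises the question of how safe the method becomes under the best choice of gain, profile and exponent.

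The closest rigorous result is due to Becker et al. [7, Theorem 1]. They show that a constant-speed robot in a circular field, a close relative of the vortex field, hits a point obstacle only from a set of measure zero. Topological necessary conditions for safety under continuous feedback are given in [8], but they do not measure the set of failures. One might expect the dynamic vortex PF to fail, at worst, on a thin set that shrinks as the gain grows. It is shown here that this is not so.

For constant-speed robots that steer with the normal component of the repulsive force, the contributions are:

1. a sharp lower bound showing that, against a stationary obstacle or an oppositely headed cooperative robot, every non-zero decreasing profile and every $\beta>1$ give a larger cross-section than straight motion (Theorem 3.1);
2. for $\beta=2$, a lower bound at all crossing angles, which is matched up to a constant for the field of [6] (Theorems 3.2 and 3.3);
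3. for that field, a simultaneous collision of any number of point robots in a symmetric roundabout (Corollary 3.4); and
4. an exponentially small cross-section, in the engagements of item 1, when the angular factor is deleted (Proposition 4.1).

The heading controller used in the experiments of [6] is treated separately (Proposition 3.5).

The cross-section is borrowed from classical scattering theory [9]. The proof of Theorem 3.1 follows the storage-function idea of [10], applied to a pair of trajectories. I know of no earlier lower bound on the cross-section of these fields. The paper is theoretical and reports no experiments.

Sec. 2 describes the robots and derives the engagement dynamics. The bounds and examples are proved in Sec. 3. Sec. 4 compares them with a field that has no angular factor, and Sec. 5 concludes.

## 2 Preliminaries

### 2.1 Robot description

Robot $i$ has position $x_i\in\mathbb R^2$, velocity $v_i=V(\cos\phi_i,\sin\phi_i)$ and turn rate $\dot\phi_i=\omega_i$. Let $J$ be the counter-clockwise rotation through $\pi/2$. The acceleration $\omega_iJv_i$ is normal to the velocity, so only the normal component of a commanded force $F_i$ can be realised:

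$$V^2\omega_i=Jv_i\cdot F_i. \tag{1}$$

Two robots are in contact when their centres are at distance $R\ge0$. Point robots have $R=0$.

### 2.2 Engagement Dynamics

Put $x=x_2-x_1$, $w=v_2-v_1$, $r=|x|$ and $W=|w|>0$. Let $\theta$ be the polar angle of $x$, with unit vectors $e_r=x/r$ and $e_\theta=Je_r$. Define $\psi$ by

$$w=W(-c\,e_r+s\,e_\theta),\qquad c=\cos\psi,\quad s=\sin\psi .$$

The robots are closing when $|\psi|<\pi/2$. The collision course of [11] is $\psi=0$. The signed miss distance under straight motion is $h=rs$.

The PF and the forces are

$$\mathcal U=VWf(r)\cos^\beta\psi,\qquad F_1=-F_2=J\nabla_x\mathcal U \tag{2}$$

while the robots are closing, and the forces vanish otherwise. The forces are continuous at this switch when $\beta>1$. The field of [6], called the *original field* below, is

$$\beta=2,\qquad f(r)=\ell/r,\qquad \ell=\lambda/V. \tag{3}$$

Let $\alpha$ be the polar angle of $w$, so that $\psi=\theta+\pi-\alpha$. With $f_r=df/dr$,

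$$\nabla_x\mathcal U=VW\left(f_rc^\beta e_r-\frac{\beta f}{r}sc^{\beta-1}e_\theta\right).$$

For two cooperative robots, the headings can be written as $\phi_2=\alpha+\chi$ and $\phi_1=\alpha+\pi-\chi$. Put $\epsilon=\cos\chi=W/(2V)\in(0,1]$. Then (1) gives

$$2V^2\dot\alpha=-w\cdot\nabla_x\mathcal U,\qquad 2V^2\dot\chi=-\tan\chi\;Jw\cdot\nabla_x\mathcal U .$$

Since $\dot r=-Wc$ and $r\dot\theta=Ws$, the separation can serve as the independent variable during the approach:

$$r\frac{d\psi}{dr}=-\tan\psi+\epsilon\left(rf_rc^\beta+\beta fs^2c^{\beta-2}\right), \tag{4a}$$

$$r\frac{d\epsilon}{dr}=(1-\epsilon^2)\,sc^{\beta-1}(rf_r-\beta f). \tag{4b}$$

In particular,

$$\frac{dh}{dr}=\epsilon\,c^{\beta-1}\left(rf_rc^2+\beta fs^2\right). \tag{5}$$

If robot 2 is a stationary obstacle, then $W=V$ and $V^2\dot\alpha=-w\cdot\nabla_x\mathcal U$. The same equations therefore hold with $\epsilon\equiv1$. In both situations, robots that have stopped closing move apart on straight lines.

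**Remark 2.1.** The proofs in [6] insert the whole force, including its tangential part, into the relative acceleration. For a cooperative pair this gives $\dot W=6\lambda Wc^2s/r^2$. The relative speed then exceeds $2V$ immediately after a head-on start, which is impossible for robots of speed $V$. Those equations describe point masses that can change speed, and no claim about such robots is made here.

## 3 Main Results

The following assumptions are made.

- **A.1** The profile $f:(R,\infty)\to[0,\infty)$ is continuously differentiable, is non-increasing, and tends to zero at infinity. It may be unbounded at contact.
- **A.2** Except in Sec. 3.4, the robots follow (1) and (2), without goal attraction or input saturation.

### 3.1 Collision Cross-Section

**Definition 3.1.** An engagement *collides* if $r$ decreases to $R$, in finite or infinite time. Fix the initial separation $r_0$ and the initial value $\epsilon_0$ of $\epsilon$. The *cross-section* $\sigma(r_0)$ is the Lebesgue measure of the set of initial miss distances $h\in(-r_0,r_0)$ that collide. The cross-section from far away is
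$$\sigma=\liminf_{r_0\to\infty}\sigma(r_0).$$

Straight motion gives $\sigma=2R$. If $f$ has a finite range, then $\sigma(r_0)=\sigma$ for every $r_0$ beyond that range. When miss distances are uniformly distributed, the probability of collision is proportional to the cross-section.

**Remark 3.1.** Suppose that $\epsilon=1$, $\beta>1$, $R>0$ and $f\in C^1[R,\infty)$. Then every collision occurs in finite time. Otherwise, boundedness of $\ddot r$ would give $\dot r\to0$, and hence $\ddot r\to W^2/R>0$, which is contradictory.

### 3.2 Collisions between a Pair of Robots

Two cases are considered:

- *Case 1.* Opposed engagements, with any $\beta>1$.
- *Case 2.* Arbitrary crossing angles, with $\beta=2$.

#### 3.2.1 *Case* 1

**Definition 3.2.** An engagement is *opposed* if robot 2 is a stationary obstacle, or if both robots are cooperative and start with opposite headings. The lateral offset is arbitrary.

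By (4b), $\epsilon\equiv1$ in an opposed engagement.

**Theorem 3.1.** *Let $R>0$ and $\beta>1$, and assume A.1 and A.2 with $f\not\equiv0$. In an opposed engagement,*
$$\sigma>2R.$$
*For each $\beta>1$, the infimum of $\sigma$ over these profiles is $2R$.*

The colliding angles form an interval, which will be followed outwards from contact. Its width, measured in $h$, need not be monotone. The proof constructs a smaller effective width that is monotone for every profile.

Introduce the coordinate
$$z=\int_0^\psi\cos^{-\beta}\psi'\,d\psi',$$
which ranges over $\mathbb R$. In this subsection $s$ and $c$ are functions of $z$, and a prime on a function of $z$ denotes $d/dz$. Define

$$a=\frac{s}{c^{\beta+1}},\qquad Y=\frac1{c^2},\qquad b=\beta(Y-1),\qquad \Gamma=2\beta sc^{\beta-1},\qquad \Lambda=\frac1\Gamma .$$

The functions $a$ and $\Gamma$ are odd, and $Y$ and $b$ are even. The function $\Lambda$ is used only for $z>0$. From $d\psi/dz=c^\beta$,

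$$a'=Y+b,\qquad b'=\beta Y'=Y\Gamma,\qquad a\Gamma=2b,\qquad \frac{s'}{s}=\frac1a,\qquad (a\Lambda)'=a, \tag{6}$$

$$\Gamma'=2\beta c^{2\beta-2}(1-\beta s^2),\qquad \Lambda'=\frac12-\frac1{2\beta s^2}. \tag{7}$$

Thus $\Lambda$ is convex and $\Lambda'<1/2$. On $[0,\infty)$, the function $\Gamma$ is increasing and concave while $\beta s^2\le1$, and then decreases to zero. Consequently $\Gamma(z)/z$ is non-increasing, and $\Gamma$ is subadditive on $[0,\infty)$.

Write $\partial=r\,d/dr$ and $p=z-f$. Equation (4a) becomes

$$\partial p=-u_f(p+f),\qquad u_f(z)=a(z)-fb(z)=a(z)\left(1-\tfrac12f\Gamma(z)\right). \tag{8}$$

The derivative of the profile has disappeared, so its value can be treated as a control input. The first lemma identifies the value that does most to bring two solutions together.

**Lemma 3.1.** *Let $d>0$, $0\le n\le\Lambda(d)$ and $\xi=n\Gamma(d)$. For every number $f\in[0,n+d]$,*

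$$L(f):=(1+\xi)\,u_f(f-n+d)-(1-\xi)\,u_f(f-n-d)\le(2-\xi^2)\,a(d). \tag{9}$$

*If $\xi=1$, this holds for every $f\ge0$.*

*Proof.* Equality holds at $f=n$, because $nb(d)=\xi a(d)/2$. Put $m=f-n$, $P=d+m$ and $Q=d-m$, and write arguments as subscripts. By (6), $dL/df=-D$, where

$$D=(1-\xi)Y_Q(1+f\Gamma_Q)-(1+\xi)Y_P(1-f\Gamma_P).$$

It suffices to prove $mD\ge0$.

*Step 1: $\xi=1$.* Here $f=\Lambda_d+m$ and $D=2Y_P(f\Gamma_P-1)$. If $P>0$, then $\Lambda_d+m-\Lambda_P$ has the sign of $m$, since $\Lambda'<1$. If $P\le0$, both $m$ and $D$ are negative. This settles $\xi=1$. From now on $\xi<1$ and $Q\ge0$.

*Step 2: $m<0$.* It is first shown that

$$\Gamma(d+\nu)+\Gamma(d-\nu)\le\frac{2\Gamma_d}{1-\nu^2\Gamma_d^2}\qquad(0\le\nu<\Lambda_d). \tag{10}$$

There are three possibilities.

- If $\nu\ge d$, oddness and subadditivity bound the left side by $2\Gamma_d$.
- If $\nu<d$ and $\beta s(d)^2\le1$, then $\Gamma$ lies below its tangent at $d$ throughout $[0,\infty)$. This gives the same bound.
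- If $\nu<d$ and $\beta s(d)^2>1$, then $0<\Lambda'_d<1$. Convexity gives $\Lambda(d\pm\nu)\ge\Lambda_d\pm\nu\Lambda'_d>0$. Adding the reciprocals proves (10).

Put $\eta=-m\Gamma_d$. Then $f\Gamma_d=\xi-\eta$, so $0<\eta\le\xi<1$. Integrate (10) over $0\le\nu\le-m$. Since $(\ln Y)'=\Gamma/\beta$ and $\beta>1$,

$$\frac{Y_Q}{Y_P}\le\frac{1+\eta}{1-\eta}.$$

Next, $\Gamma_P\le\Gamma_d/(1-\eta)$. This follows from $\Lambda'<1$ if $P>0$, and is trivial otherwise. Hence
$$1-f\Gamma_P\ge\frac{1-\xi}{1-\eta}>0.$$
A second use of (10) gives

$$\frac{1+f\Gamma_Q}{1-f\Gamma_P}=1+\frac{f(\Gamma_P+\Gamma_Q)}{1-f\Gamma_P}\le1+\frac{2(\xi-\eta)}{(1+\eta)(1-\xi)}=\frac{(1+\xi)(1-\eta)}{(1-\xi)(1+\eta)} .$$

Multiplying this by the bound on $Y_Q/Y_P$ gives $D\le0$.

*Step 3: $0<m\le d$.* If $m\Gamma_P\ge1$, then $D\ge0$ is immediate. Assume $m\Gamma_P<1$, and set

$$A=Y_Q(1+m\Gamma_Q),\qquad B=Y_P(1-m\Gamma_P)>0,\qquad E=\Lambda_d(Y_P\Gamma_P+Y_Q\Gamma_Q)-2B .$$

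For fixed $m$ and $d$, the substitution $f=m+\xi\Lambda_d$ gives

$$D=(1-\xi)(A-B)+\xi(1-\xi)E+\xi^2D\big|_{\xi=1}.$$

The last term is non-negative by Step 1. It remains to prove $A\ge B$ and $E\ge0$.

The inequality $A\ge B$ reads
$$Y_P-Y_Q\le\beta m(Y'_P+Y'_Q).$$
If $\beta\le2$, then $Y''=2c^{2\beta-4}\bigl(1+(2-\beta)s^2\bigr)$ is non-decreasing on $[0,\infty)$. The trapezoidal bound for the convex function $Y'$ proves the inequality. If $\beta\ge2$, consider $T=(Y-1)^{\beta/2}$. It is convex on $[0,\infty)$, because $T'=\beta s^{\beta-1}/c$. Therefore

$$\frac{Y_Q-1}{Y_P-1}\ge\frac{T_Q}{T_P}\ge1-\frac{2mT'_P}{T_P}=1-\frac{\beta mY'_P}{Y_P-1},$$

which again proves it.

For $E$, define $G(z)=1/(\Lambda(z)-z+d)$ on $(0,P]$, with $G(0)=0$. The denominator is decreasing and is positive at $P$. Since $A\ge B$,

$$E=\Lambda_d\bigl(BG(P)+AG(Q)\bigr)-2B\ge B\Lambda_d\bigl(G(P)+G(Q)-2G(d)\bigr).$$

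It is enough to show that $G$ lies above its tangent at $d$. By (7), $G''$ has the sign of

$$\frac{2(1-\Lambda')^2}{\Lambda''}-(\Lambda-z+d)=\frac{2\beta+1+\beta^2s^2}{2\beta}\,a+z-d .$$

This expression increases with $z$, is negative at $0$, and is positive at $d$. So $G$ is concave on some $[0,z_1]$ and convex on $[z_1,P]$, with $z_1<d$. The tangent inequality holds on the convex part. It extends to the concave part if it holds at $z=0$.

At $z=0$ the tangent inequality reads $\Lambda_d\le d(1-\Lambda'_d)$, or

$$s(d)\,c(d)^{1-\beta}\le d\left(1+\beta s(d)^2\right).$$

This follows by integrating $(sc^{1-\beta})'=1+(\beta-2)s^2\le1+\beta s(d)^2$ over $[0,d]$. ∎

The effective width can now be defined. Let $M$ be a primitive of $\Lambda$ on $(0,\infty)$. It is increasing, and $M(0+)=-\infty$. For $d>0$ and real $n$, define $\delta(d,n)\in(0,d]$ by

$$M(\delta)=M(d)-n^2/2 .$$

With $\xi=n\Gamma(d)$,

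$$\left(1-\xi^2/2\right)(a\Lambda)(d)\le(a\Lambda)(\delta),\qquad\text{strictly if }n\ne0. \tag{11}$$

To see this, fix $\delta$ and let $d$ increase from $\delta$, with $n^2=2\bigl(M(d)-M(\delta)\bigr)$. The two sides agree initially. By (6) and (7), the derivative of the left side is $-a\xi^2(\tfrac12-\Lambda')$, which is negative for $d>\delta$.

Given $p_-<p_+$ with $p_-<0$, put $d=(p_+-p_-)/2$ and $n=-(p_++p_-)/2$. Let $\hat d>0$ solve $\hat d-\Lambda(\hat d)=p_+$. This solution exists and is unique by (7). Define

$$\Delta=\begin{cases}-p_-&\text{if }n\le0,\\ \delta(d,n)&\text{if }0\le n\le\Lambda(d),\\ \delta\bigl(\hat d,\Lambda(\hat d)\bigr)&\text{if }n\ge\Lambda(d).\end{cases}$$

The formulas agree on the overlaps. In the third regime $\hat d\le d$. Hence $\Delta$ is continuous and

$$0<\Delta\le\min\{d,-p_-\}. \tag{12}$$

**Lemma 3.2.** *Let $p_-<p_+$ solve (8) on an interval, with $p_-<0$ and $p_-+f\le0$. Then $H(r)=r\,s(\Delta)$ is non-decreasing. It is strictly increasing on every interval where $f>0$.*

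*Proof.* By (6), $\partial\ln H=1+\partial\Delta/a(\Delta)$. The function $\Delta$ is a continuous selection from three $C^1$ functions of $r$. It is therefore locally Lipschitz, and almost everywhere in each regime it has the derivative of the corresponding formula. It suffices to prove $\partial\Delta\ge-a(\Delta)$ in each regime, strictly when $f>0$.

If $n\le0$, put $Q=-p_--f\ge0$. Since $a'>b$ and $b$ increases on $[0,\infty)$,

$$\partial\Delta=-a(Q)-fb(Q)\ge-a(Q+f)=-a(\Delta).$$

The inequality is strict when $f>0$.

If $0<n\le\Lambda(d)$, the hypothesis $p_-+f\le0$ says that $f\le n+d$. By (8), (9) and (11),

$$\Lambda(\Delta)\,\partial\Delta=\Lambda(d)\,\partial d-n\,\partial n=-\tfrac12\Lambda(d)L(f)>-(a\Lambda)(\Delta).$$

If $n>\Lambda(d)$, apply (9) and (11) to the pair $(\hat d,\Lambda(\hat d))$, for which $\xi=1$. This gives

$$\Lambda(\Delta)\,\partial\Delta=\Lambda(\hat d)\,\partial p_+\ge-\tfrac12(a\Lambda)(\hat d)>-(a\Lambda)(\Delta).\qquad∎$$

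*Proof of Theorem 3.1.* Choose $R_j\downarrow R$ and $K_j\to\infty$ with $K_j>f(R_j)$. Solve (8) outwards from $p^j_\pm(R_j)=\pm K_j$.

As $|z|\to\infty$, one has $\Gamma\to0$ and $|a|\asymp|z|^{(\beta+1)/(\beta-1)}$. Thus, wherever $f$ is bounded, (8) damps large values of $p$ at a superlinear rate. The solutions exist for all $r\ge R_j$. On each compact subset of $(R,\infty)$ they are bounded uniformly for large $j$. A subsequence converges locally uniformly to solutions $p_\pm$ on $(R,\infty)$.

At $z=0$ one has $\partial z=rf_r\le0$. By comparison, $p^j_-+f$ remains negative. Lemma 3.2 gives
$$H_j(r)\ge H_j(R_j)=R_j\,s(K_j),$$
and the right side tends to $R$. By (12), the limit pair has $p_-<p_+$ and $p_-<0$. It also has $p_-+f\le0$ and $H\ge R$. Since $f>0$ near $R$, Lemma 3.2 applied to the limit pair gives

$$\lim_{r\to\infty}H(r)>R .$$

Every solution between $p_-$ and $p_+$ continues inwards to all $r>R$, and so collides. With $z_\pm=p_\pm+f$, it follows that
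$$\sigma(r)\ge r\bigl(s(z_+)-s(z_-)\bigr).$$
Since $f\to0$ and $\Gamma$ is bounded, (8) forces $z_\pm\to0$ as $r\to\infty$. Using $s'(0)=1$, (12), and $s(\Delta)\le\Delta$,

$$\sigma(r)\ge(1-o(1))\,2rd\ge(1-o(1))\,2H(r).$$

Hence $\sigma>2R$.

For sharpness, take $f=\eta f_0$, where $f_0\in C^1[R,\infty)$ is a fixed non-zero profile of finite range. By (5), $h$ changes by at most $\eta\int_R^\infty(r|df_0/dr|+\beta f_0)\,dr$ during the approach. At contact $|h|\le R$. Thus $\sigma\le2R+O(\eta)$ as $\eta\downarrow0$. ∎

**Remark 3.2.** Against a stationary obstacle, (1) and (2) give $V^2\omega_1=v_1\cdot\nabla_x\mathcal U$. Up to sign, this is the rate of change of the PF along the straight path. The angular factor forces the PF to return to zero at closest approach. The robot therefore turns one way while the PF rises, and turns back while it falls.

#### 3.2.2 *Case* 2

Let $\beta=2$ and let $\epsilon_0\in(0,1]$ be arbitrary. Put $y=\tan\psi$ and $\tau=-\ln r$, so that $f_\tau=df/d\tau\ge0$. Equations (4) become

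$$\frac{dy}{d\tau}=y(1+y^2)+\epsilon(f_\tau-2fy^2),\qquad \frac{d\epsilon}{d\tau}=(1-\epsilon^2)(f_\tau+2f)\frac{y}{1+y^2}. \tag{13}$$

The next lemma shows that a strong field holds the robots in a closing configuration.

**Lemma 3.3.** *An engagement collides if, at some $r>R$, either*

*(a) $f\ge1$ and $0\le y\le\epsilon f$; or*

*(b) $f\ge2$ and $0\le y\le1+\epsilon f$.*

*For the original field the collision occurs in finite time, even when $R=0$.*

*Proof.* At $y=0$ one has $dy/d\tau\ge0$, and $\epsilon$ is non-decreasing while $y\ge0$. Thus $y$ stays non-negative and $W$ stays bounded away from zero. Put $k=\epsilon f$ and $q=y-k$. From (13),

$$\frac{dq}{d\tau}\le\frac{y}{1+y^2}\Bigl[(1+q^2-k^2)(1+y^2)+2k^2-2f^2\Bigr].$$

At $q=0$ the bracket equals $2-(1-k^2)^2-2f^2$, which is non-positive for $f\ge1$. At $q=1$ it equals
$$5-(1-k^2)^2+(4k-2k^3)-2f^2.$$
This is negative for $f\ge2$, because $4k-2k^3<3$. Both regions are therefore invariant. In either of them $y\le1+f$, so the approach continues to every $r>R$.

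For the original field, $f_\tau=f$. Using $y\le1+k$,

$$\frac{dy}{d\tau}\le(1+y)\bigl(y-k(y-1)\bigr).$$

Since $k\ge y-1$, this is negative for $y\ge3$. So $y$ is bounded, and $\dot r=-W/\sqrt{1+y^2}$ is bounded away from zero. ∎

**Theorem 3.2.** *Let $\beta=2$ and $R\ge0$, and assume A.1 and A.2. Let $\rho\ge R$ be the smallest number such that $f\le2$ on $(\rho,\infty)$. There is an absolute constant $C_0>0$ such that*
$$\sigma(r_0)\ge C_0\,\rho$$
*for every $r_0>\rho$ and every $\epsilon_0\in(0,1]$.*

*Proof.* Assume $\rho>0$, and put $\tau_0=-\ln r_0$ and $\tau_1=-\ln\rho$. On $[\tau_0,\tau_1]$ one has $f\le2$ and $\int f_\tau\,d\tau\le2$. An engagement that reaches $\tau_1$ with $0<y<1/8$ collides, because either $\rho=R$ or Lemma 3.3(b) applies.

To find such engagements, allow $\epsilon\in[-1,1]$ in (13). On the right sides, replace $y$ by the nearest point $\bar y$ of $[-3,1/8]$. The map $y_0\mapsto y(\tau_1)$ is then continuous and differs from the identity by a bounded amount, so it is onto. Let $S$ be the preimage of $(0,1/8)$, and consider a solution starting in $S$.

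Along this solution $\epsilon>0$. Indeed, $\epsilon$ could first vanish only with $y\le0$, and the quadrant $\{y\le0,\ \epsilon\le0\}$ is invariant. It follows that

$$\frac{dy}{d\tau}\ge\frac{\bar y}2\quad\text{when }y\ge0,\qquad \frac{dy}{d\tau}\le\bar y+f_\tau\quad\text{when }y\le0 .$$

Since $0<y(\tau_1)<1/8$, these inequalities give $-2\le y<1/8$ throughout. The truncation is therefore inactive, and the solution is a real engagement. Integrating the inequalities over the negative phase and the subsequent non-negative phase gives
$$\int_{\tau_0}^{\tau_1}|y|\,d\tau\le2+\tfrac14 .$$

Along the solution, the Jacobian of (13) with respect to $(y,\epsilon)$ is

$$\begin{pmatrix}1&0\\2f(1-\epsilon^2)&0\end{pmatrix}+O(|y|+f_\tau),$$

with an absolute implied constant. The displayed matrix has operator norm $1$ for the norm $\|(X_1,X_2)\|=\max\{|X_1|,|X_2|/4\}$. Gronwall's inequality gives
$$\left|\frac{dy(\tau_1)}{dy_0}\right|\le C\,\frac{r_0}{\rho}\quad\text{on }S,$$
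where $C$ is absolute. The image of $S$ is $(0,1/8)$, so $S$ has measure at least $\rho/(8Cr_0)$. Finally, $h=r_0y_0/\sqrt{1+y_0^2}$ has derivative at least $5^{-3/2}r_0$ on $S$. ∎

For the original field, this bound has the right order.

**Theorem 3.3.** *Assume A.2 with the original field (3). Let $R\ge0$ and $\epsilon_0\in(0,1]$.*

*(i) Robots that start on a collision course with $R<r_0\le\ell$ collide in finite time. So do robots that start in the open set $R<r_0<\ell/2$, $0<\psi<\pi/4$.*

*(ii) For every $r_0>\max\{R,\ell\}$,*
$$\tfrac13C_0\,(R+\ell)\le\sigma(r_0)\le2R+15\,\ell .$$

*Proof.* Part (i) is contained in Lemma 3.3. The lower bound in (ii) is Theorem 3.2, since $\rho=\max\{R,\ell/2\}\ge(R+\ell)/3$.

For the upper bound, put $R'=\max\{R,\ell\}$ and $\nu=\ln(r/R')$. By (5),
$$\frac{dh}{d\nu}=-\epsilon\ell K,\qquad K=c(1-3s^2),$$
where $|K|\le1$ and $0\le1-K\le4s^2$. A colliding solution has $|h|\le R'$ at $\nu=0$. Hence $|s|\le(1+\nu)e^{-\nu}$ for $\nu\ge0$.

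By (4b), $|d\epsilon/d\nu|\le3(1+\nu)e^{-2\nu}$. Therefore

$$|\epsilon K-\epsilon_0|\le4(1+\nu)^2e^{-2\nu}+3\left(\tfrac34+\tfrac\nu2\right)e^{-2\nu}.$$

The right side has integral $13/2$ over $[0,\infty)$. Consequently

$$\bigl|h(r_0)+\epsilon_0\ell\ln(r_0/R')\bigr|\le R'+\tfrac{13}2\ell . \tag{14}$$

This interval has length at most $2R+15\ell$. ∎

**Remark 3.3.** With $R=0$, part (i) shows that Theorem 3.1 of [6], and the stationary case of its Theorem 3.2, do not hold for the constant-speed robots (1).

**Remark 3.4.** By (14), robots that start on an exact collision course from sufficiently far away do avoid each other. The field moves the colliding miss distances to one side. A head-on test can therefore succeed even when the field has greatly enlarged the cross-section.

### 3.3 Collisions between Multiple Robots

With several robots, the pairwise forces are added as in [6], and (1) is applied to the sum.

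**Corollary 3.4.** *Let $N\ge2$ point robots use the original field under A.2. Place them at the vertices of a regular $N$-gon of circumradius at most $(N-1)\ell/2$, heading towards its centre. Then all of them reach the centre at the same finite time.*

*Proof.* Identify the plane with $\mathbb C$, with the centre at $0$, and put $\zeta=e^{2\pi i/N}$. By symmetry and uniqueness of solutions, the positions and velocities keep the form $\zeta^jX$ and $\zeta^jv$.

Let $F(x,w)$ be the force $F_1$ in (2) for the field (3). It commutes with rotations, and is homogeneous of degree $-2$ in $x$ and degree $1$ in $w$. Hence $F(qx,qw)=F(x,w)/\bar q$ for complex $q\ne0$. The total force on the robot at $X$ is

$$\sum_{j=1}^{N-1}\frac{F(-X,-v)}{1-\zeta^{-j}}=\frac{N-1}2\,F(-X,-v).$$

This is the force due to a stationary obstacle at the centre, with $\ell$ replaced by $(N-1)\ell/2$. Theorem 3.3(i) applies. ∎

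Thus, for any fixed gain and starting circle, the roundabout collapses once $N$ is large enough.

### 3.4 Implementation

The experiments in [6] use a heading controller in place of (1). A goal attraction of magnitude at most $\kappa>0$ is added to the repulsive force. The turn rate is $K_p$ times the angle, taken in $(-\pi,\pi]$, from the heading to the total force. Here the turn rate may also be clipped at $\pm\omega_{\max}$. Theorems 3.1–3.3 are not claimed for this controller, but it too has a trapping region.

**Proposition 3.5.** *Let $R>0$, and apply this controller with the original field in an opposed engagement. For a cooperative pair, let the goals be symmetric about the midpoint of the robots. Suppose that $K_p\ge2W/R$ and $\omega_{\max}\ge W/R$. Then every state with*
$$0\le\psi\le\frac\pi3,\qquad R<r\le\sqrt{\frac{\lambda W}{5\kappa}}$$
*collides within time $2(r-R)/W$.*

*Proof.* The symmetry is preserved, so $W$ is constant and $\dot\psi=Ws/r-\omega_1$. Robot 1 heads at the clockwise angle $\psi$ from $e_r$. Its repulsive force is

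$$F_1=\frac{\lambda Wc}{r^2}\,(2s\,e_r-c\,e_\theta).$$

At $\psi=0$ and at $\psi=\pi/3$, this force has magnitude at least $4.5\kappa$. The attraction therefore changes its direction by less than $13^\circ$.

At $\psi=0$, the force $F_1$ points $90^\circ$ clockwise from $e_r$, so $\dot\psi>0$. At $\psi=\pi/3$, it points between $16^\circ$ and $17^\circ$ clockwise from $e_r$. The total force then lies between $30^\circ$ and $60^\circ$ counter-clockwise from the heading. Hence
$$\omega_1\ge\min\{K_p\pi/6,\ \omega_{\max}\}\ge W/R,$$
and $\dot\psi<0$. The sector $0\le\psi\le\pi/3$ is invariant until contact, and $\dot r\le-W/2$ in it. ∎

For the experimental values in [6], namely $\lambda=\kappa=10$, $V=0.17$ and $R=0.35$ in SI units, this range of separations is empty. The proposition is therefore consistent with the reported runs. As $\lambda/\kappa$ grows, however, the range eventually contains any given head-on start, however large $\omega_{\max}$ is.

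## 4 Comparison with a Vortex PF without the Angular Factor

Set $\beta=0$ in (2), keeping the rule that the forces act only while the robots are closing. In an opposed engagement the turn rate is proportional to $f_r\cos\psi$, so it is still continuous at the switch. With a logarithmic profile, this turn rate is that of the circular field in [7].

**Proposition 4.1.** *Let $\beta=0$, $f=\ell/r$ and $R>0$, and assume A.2. In an opposed engagement,*
$$\sigma\le2R\min\left\{1,\ e^{\,7-\ell/R}\right\}.$$

*Proof.* As a system in time, the closed loop is smooth for $r\ge R$ and $|\psi|\le\pi/2$. Collisions occur in finite time, as in Remark 3.1. It therefore suffices to bound the final value of $h_+-h_-$ for the solutions with $\psi_\pm(R)=\pm\psi_1$, uniformly in $\psi_1\in(0,\pi/2)$.

Put $\bar\psi=(\psi_++\psi_-)/2$. Equations (4a) and (5) give

$$r\frac{d\psi_\pm}{dr}=-\tan\psi_\pm-f,\qquad \frac{d}{dr}\ln(h_+-h_-)=|f_r|\tan\bar\psi .$$

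The angle $\bar\psi$ starts at zero and has negative derivative whenever it vanishes. Thus $\bar\psi\le0$ and $h_+-h_-\le2R$.

While $f\ge2$ and $\psi_+\ge-\pi/4$, one has $d\psi_+/dr\le f_r/2$. Therefore $\bar\psi\le\psi_+\le-\pi/4$ throughout the range $2\le f\le\ell/R-3\pi/2$. If $\ell/R>7$, then $\ln(h_+-h_-)$ falls by at least $\ell/R-2-3\pi/2>\ell/R-7$ over this range. ∎

With the same profile, gain and trigger, the cross-section thus decays at least exponentially in $\lambda$ for $\beta=0$, and grows linearly in $\lambda$ for $\beta=2$.

## 5 Conclusions

The limits of tuning a dynamic vortex PF were studied for constant-speed robots that steer with the normal component of its force. In opposed engagements, every non-zero decreasing profile and every exponent $\beta>1$ produce a larger collision cross-section than straight motion. For the original field, the cross-section has order $R+\lambda/V$ at every crossing angle. An improvement over straight motion in opposed engagements therefore requires a change to the form of the field or of the steering law. Deleting the angular factor is one such change.

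The best constant in Theorem 3.2 has not been determined. Moving non-cooperative robots and attacking robots were not considered. For the heading controller with goal attraction, only a trapping region was established, and its cross-section remains open.
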